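# Sharp limits on the reduction of input noise to Gaussian smoothing in Conditional Value-at-Risk optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaussian noise on the design variables gives a simple gradient estimator for minimizing the Conditional Value-at-Risk of a bounded blackbox. Audet, Bigeon, Couderc and Kokkolaras propose to extend it to other noise laws by a Rosenblatt transformation. This paper studies how far such a reduction can go. The design is encoded by any $L$-Lipschitz map into a Hilbert space, standard Gaussian noise is added, and a measurable decoder must return the perturbed design up to a total variation error $\varepsilon$. The worst-case variance of the weight in the gradient estimator is then $L^2$. Three results are proved for a design in $[0,1]$. First, if $V$ is even and convex and $V'$ is concave on $(0,\infty)$, the density $e^{-V}$ has an exact reduction if and only if $\int_0^1V'(h)^2\,dh/h<\infty$. Second, standard Laplace noise has no exact reduction, and the least $L$ is $(1+o(1))\pi^{-1}\sqrt{\log(1/\varepsilon)}$. Third, for uniform and truncated Gaussian noise the least $L$ has order $\varepsilon^{-1}/\sqrt{\log(1/\varepsilon)}$. In higher dimension, the lower bounds hold for every noise with such a marginal.

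**Keywords:** Risk-averse optimization, Conditional Value-at-Risk, Gaussian smoothing, Rosenblatt transformation, comparison of experiments

## 1 Introduction

A manufactured design differs from the nominal one. The quantity to minimize is therefore a risk measure of $f(x+\xi)$, where $\xi$ is a random perturbation and the blackbox $f$ may be discontinuous. For the Conditional Value-at-Risk ($\mathrm{CVaR}_\alpha$), the formula of Rockafellar and Uryasev [14] turns this into the minimization of an expectation. Audet, Bigeon, Couderc and Kokkolaras [2] observe that Gaussian noise makes this expectation a Gaussian convolution, and they build their ROSA algorithm on the resulting gradient formula. They state that the argument extends to any distribution once a Rosenblatt transformation [15] is embedded in the blackbox.

That transformation writes the perturbed design as $x+T(G)$, with $G$ Gaussian. The gradient formula needs the form $K(x+G)$, with $K$ independent of $x$, and Section 2.1 shows that the difference can reverse the sign of the update. The formula does survive for the more general form $K(g(x)+G)$, where $g$ may be nonlinear and $G$ may have infinitely many coordinates. The Lipschitz constant of $g$ then governs the variance of the estimator. We ask how small this constant can be.

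Two special cases belong to Blackwell's comparison of experiments [3]. The first is that of an affine map $g$. When $x$ ranges over the whole line, an exact reduction exists only if the noise has a Gaussian convolution factor [4, 17]. Lou, Bresler and Pananjady [12] construct approximate reductions from a Gaussian location model to smooth targets. The second case is that of two designs. It is settled by comparing optimal tests, as in Gaussian differential privacy [9] and randomized smoothing [8]. To our knowledge, nonlinear maps on an interval of designs have not been studied, and neither case predicts the answer. Logistic noise has no Gaussian factor, yet it has an exact reduction. Laplace noise passes every two-design test, yet it has none.

Three results are obtained for a scalar design in $[0,1]$. The first characterizes exact reducibility among even log-concave densities whose score $-(\log p)'$ is concave on the positive axis, a class that runs from the Laplace law to the Gaussian law. The second gives the optimal Lipschitz constant for Laplace noise as the error tends to zero, including its leading factor $1/\pi$. The third gives the optimal order for densities that are positive and Lipschitz on a compact interval and zero elsewhere, such as the uniform and truncated Gaussian densities used in [2].

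Section 2 defines Gaussian representations and relates them to $\mathrm{CVaR}_\alpha$. Section 3 contains the constructions. Section 4 proves the matching lower bounds and states the three theorems. Section 5 applies them to usual distributions, and Section 6 discusses their scope.

## 2 Gaussian representations of a risk-averse problem

This section defines the reductions and establishes their basic properties.

### 2.1 The formulation

Let $\xi$ have law $\mu$ on $\mathbb R^n$, and let $\mu_x$ be the law of $x+\xi$ for $x\in[0,1]^n$. For a Borel function $f:\mathbb R^n\to[0,1]$ and $\alpha\in(0,1]$, set
$$h_\alpha(y,t)=t+\tfrac1\alpha(f(y)-t)_+,\qquad \rho_\alpha(x,t)=\mathbb E\,h_\alpha(x+\xi,t).$$
Then $\mathrm{CVaR}_\alpha(f(x+\xi))=\min_{t\in[0,1]}\rho_\alpha(x,t)$. The standard normal density and distribution function are denoted by $\varphi$ and $\Phi$.

The Rosenblatt transformation alone does not preserve the gradient formula. Take $\xi$ uniform on $[-1,1]$, so that $T=2\Phi-1$, together with $\alpha=1$, $t=0$ and $f(y)=(1+\cos\omega y)/2$. Then
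$$\partial_x\rho_1(x,0)=-\tfrac12\sin(\omega x)\sin\omega,\qquad \mathbb E[Gf(x+T(G))]=-\tfrac12\sin(\omega x)\,\mathbb E[G\sin(\omega T(G))].$$
The last expectation is positive at $\omega=\pi$. For $\omega$ slightly larger than $\pi$, the mean of the estimator is thus a negative multiple of the gradient.

From now on, $G$ is a sequence of independent standard normal variables and $|\cdot|$ is the norm of $\ell^2$. We do not truncate $G$, because the jumps of a truncated density add boundary terms to the gradient formula.

**Definition 1.** A *Gaussian representation* of $\mu$ with error $\varepsilon$ is a Lipschitz *encoder* $g:[0,1]^n\to\ell^2$ and a Borel *decoder* $K:\mathbb R^{\mathbb N}\to\mathbb R^n$ such that
$$|\mathbb P(K(g(x)+G)\in A)-\mu_x(A)|\le\varepsilon$$
for every $x$ and every Borel set $A$. It is *exact* if $\varepsilon=0$. The infimum of the Lipschitz constants of such encoders is denoted by $L_\mu(\varepsilon)$, with the value $\infty$ if there is none.

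Decoders may be randomized, since coordinates on which $g$ vanishes supply independent random numbers.

### 2.2 The structural properties

The Cameron–Martin formula states that, for $u\in\ell^2$ and bounded Borel $\psi$,
$$\mathbb E\,\psi(u+G)=\mathbb E\big[\psi(G)e^{\langle u,G\rangle-|u|^2/2}\big].\tag{1}$$

**Proposition 1.** *Let $(g,K)$ have error $\varepsilon$, and let $\tilde\rho_\alpha(x,t)=\mathbb E\,h_\alpha(K(g(x)+G),t)$. Then $|\tilde\rho_\alpha-\rho_\alpha|\le\varepsilon/\alpha$ for $t\in[0,1]$. Wherever $\partial_ig(x)$ exists,*
$$\partial_{x_i}\tilde\rho_\alpha(x,t)=\mathbb E\big[\langle\partial_ig(x),G\rangle\,h_\alpha(K(g(x)+G),t)\big].$$

**Proof.** The first claim holds because $(f-t)_+$ takes values in $[0,1]$. The variable $e^{\langle u,G\rangle-|u|^2/2}-1-\langle u,G\rangle$ has second moment $O(|u|^4)$ as $u\to0$. The second claim follows from (1) and the chain rule. □

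The weight $\langle\partial_ig(x),G\rangle$ has variance $|\partial_ig(x)|^2$. For $n=1$, the best worst-case variance is therefore $L_\mu(\varepsilon)^2$.

**Proposition 2.** *If $\mu$ has marginals $\mu^1,\dots,\mu^n$, then $L_\mu(\varepsilon)\ge\max_iL_{\mu^i}(\varepsilon)$. If its coordinates are independent, then $L_\mu(\varepsilon)\le\max_iL_{\mu^i}(\varepsilon/n)$.*

**Proof.** For the first inequality, restrict $g$ to the $i$th axis and keep the $i$th coordinate of $K$. For the second, place the $n$ representations on disjoint sets of coordinates. □

In view of this proposition, we take $n=1$ from now on. The next lemma is a standard consequence of Jensen's inequality. Its bound on $|a|$ is the Gaussian form of the level-one inequality [16].

**Lemma 1.** *Let $E\subset\mathbb R^{\mathbb N}$ be Borel, let $F(v)=\mathbb P(v+G\in E)$, and suppose that $F(v)>0$ at some $v\in\ell^2$. Then $a=\mathbb E[G\mid v+G\in E]$ satisfies $|a|^2\le2\log(1/F(v))$ and*
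$$\log F(v+u)\ge\log F(v)+\langle a,u\rangle-\tfrac12|u|^2\qquad(u\in\ell^2).\tag{2}$$
*In particular,*
$$\log\frac{F(v)}{F(v+u)}\le|u|\sqrt{2\log(1/F(v))}+\tfrac12|u|^2.\tag{3}$$

**Proof.** The functional $u\mapsto\mathbb E[\langle u,G\rangle\mid v+G\in E]$ is bounded, so $a\in\ell^2$. By (1), $F(v+u)/F(v)$ is the conditional mean of $e^{\langle u,G\rangle-|u|^2/2}$. Jensen's inequality gives (2). Taking $u=a$ and using $F\le1$ gives the bound on $|a|$. □

## 3 Construction of encoders and decoders

The encoders are built one coordinate at a time. If the coordinates $g_i$ are Lipschitz and $\sum_ig_i'(x)^2\le L^2$ almost everywhere, then $g-g(0)$ is an $L$-Lipschitz map into $\ell^2$, and the decoder can add $g(0)$ back. We call $\sum_ig_i'(x)^2$ the *cost* at $x$. The costs of disjoint sets of coordinates add. The letters $c$ and $C$ denote positive constants that may depend on $\mu$.

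### 3.1 Exact representations

Let $\mu$ have density $p=e^{-V}$, with $V$ finite and convex. Let $s$ be the right derivative of $V$, and let $\nu$ be the positive measure $ds$.

The basic decoder descends the dyadic tree of a bounded interval $J$, as in Pólya tree constructions [10] and in Carter's comparison of multinomial and normal experiments [7]. For a dyadic subinterval $I$ of $J$ with halves $I^-$ and $I^+$, set
$$q_I(x)=\mu_x(I^+)/\mu_x(I),\qquad g_I(x)=\Phi^{-1}(q_I(x)).$$

**Algorithm 1: The binary tree decoder**

1. Start from $I=J$.
2. Replace $I$ by $I^+$ if $g_I(x)+G_I>0$, and by $I^-$ otherwise. Repeat this step indefinitely.
3. Return the limit point of the nested intervals.

The path visits $I$ with probability $\mu_x(I)/\mu_x(J)$, so the output has law $\mu_x(\cdot\mid J)$.

The derivative of $\log\mu_x(I)$ is the mean $\bar s_I$ of $s(y-x)$ under $\mu_x(dy\mid I)$. The concavity of $\varphi\circ\Phi^{-1}$ gives
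$$\varphi(\Phi^{-1}(q))\ge\sqrt{2/\pi}\,\min(q,1-q).\tag{4}$$
Consequently,
$$|g_I'(x)|=\frac{q_I(1-q_I)}{\varphi(g_I)}\,|\bar s_{I^+}-\bar s_{I^-}|\le2\nu(I-x).\tag{5}$$

**Assumption 1.** The density of $\mu$ is $p=e^{-V}$, where $V:\mathbb R\to\mathbb R$ is even and convex and $s$ is concave on $(0,\infty)$.

**Proposition 3.** *Under Assumption 1, if $\int_0^1s(h)^2\,dh/h<\infty$, then $\mu$ has an exact representation.*

**Proof.** The hypothesis forces $s(0+)=0$. We treat a bounded interval and the tails separately.

*A bounded interval.* Let $J=[-y_0,y_0]$ with $y_0\ge2$, and let $R=4y_0$. Consider the dyadic subintervals $I$ of a given length $h$. Each $I-x$ is covered by two intervals of the grid $h\mathbb Z$, and each grid interval is used at most twice. By symmetry,
$$\sum_{|I|=h}\nu(I-x)^2\le8\sum_{0\le i<R/h}\big(s((i+1)h)-s(ih)\big)^2.$$
For $2^r\le i<2^{r+1}$, concavity bounds the increment by $2^{-r}s(2^rh)$. The right side is thus at most
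$$8s(h)^2+8\sum_{r\ge0:\,2^rh\le R}2^{-r}s(2^rh)^2.$$
The sum over all levels is at most $24\sum_{l\ge0}s(2^{-l}R)^2$, which is finite by the hypothesis and the monotonicity of $s$. By (5), Algorithm 1 has bounded cost on $J$.

*An expansion in the tails.* Let $M=s(1)>0$. On $[1,\infty)$, the right derivative $s'$ is nonincreasing with values in $[0,M]$. Hence $(s^2)'\le2MV'$ almost everywhere there. Since $V$ grows at least linearly,
$$\int p(y)\,e^{s(y)^2/(4M)}\,dy\le C\int e^{-V(y)/2}\,dy<\infty.\tag{6}$$
For $|y|\ge2$ and $x\in[0,1]$,
$$V(y)-V(y-x)=xs(y)-\int_0^x(x-u)\,s'(y-u)\,du.$$
The function $u\mapsto s'(y-u)$ is monotone and bounded by $M$. Its expansion $\sum_{j\ge1}d_j(y)\cos(\pi(j-1)u)$ in $L^2[0,1]$ therefore has $|d_j(y)|\le2M/j$. Define
$$g_0(x)=2\sqrt M\,x,\qquad a_0(y)=\frac{s(y)}{2\sqrt M},\qquad\lambda_0=\tfrac12,$$
and, for $j\ge1$,
$$g_j(x)=j^{1/4}\int_0^x(x-u)\cos(\pi(j-1)u)\,du,\qquad a_j(y)=-j^{-1/4}d_j(y),\qquad\lambda_j=\tfrac12j^{-5/4}.$$
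Since $|g_j'|\le j^{-3/4}$, these coordinates have bounded cost. Moreover,
$$e^{\langle a(y),g(x)\rangle}=\frac{p(y-x)}{p(y)},\qquad\sum_{j\ge0}\frac{a_j(y)^2}{2\lambda_j}\le\frac{s(y)^2}{4M}+C.$$

*A decoder for the tails.* We use rejection sampling, in the spirit of the rejection kernels of [6]. The density of $N(a_j(y),1-\lambda_j)$ relative to $N(0,1)$ is at most $(1-\lambda_j)^{-1/2}e^{a_j(y)^2/(2\lambda_j)}$. The partial products of these densities form a bounded martingale under the law of $G$. Their lower limit $W_y$ is an almost sure limit and satisfies $W_y\le Ce^{s(y)^2/(4M)}$. Formula (1) and bounded convergence give
$$\mathbb E\,W_y(g(x)+G)=\frac{p(y-x)}{p(y)}\,e^{-\Lambda(x)},\qquad\Lambda(x)=\tfrac12\sum_j\lambda_jg_j(x)^2.$$
The function $\Lambda$ is Lipschitz. Let $\Lambda^*$ be its maximum. By (6), we can choose $y_0$ so large that
$$y\mapsto2e^{\Lambda^*}p(y)\,W_y(\omega)\,\mathbf 1_{\{|y|>y_0\}}$$
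has integral at most one for every input $\omega$.

The decoder draws a candidate from this sub-probability density. It keeps the candidate if one further noisy coordinate, with the Lipschitz mean $\Phi^{-1}(e^{\Lambda(x)-\Lambda^*}/2)$, is positive. A kept candidate has sub-probability density exactly $p(y-x)\mathbf 1_{\{|y|>y_0\}}$. With the remaining probability, which is $\mu_x(J)$, the decoder runs Algorithm 1 on separate coordinates. The output has law $\mu_x$. □

### 3.2 An asymptotically optimal representation of Laplace noise

For Laplace noise, each level of the binary tree has a cost of order one. Reaching the optimal constant requires a tree with many children per node and a better rule for choosing a child.

Let $H_b$ be the space of real functions on $\{0,\dots,b-1\}$ with mean zero. The centered steps $e_j(i)=\mathbf 1_{\{i\ge j\}}-(b-j)/b$, for $1\le j<b$, form a basis of $H_b$.

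**Lemma 2.** *For every $\eta>0$ there are a power of two $b$, a dimension $d$, a randomized rule from $\mathbb R^d$ to $\{0,\dots,b-1\}$ and a linear map $B:H_b\to\mathbb R^d$ with the following properties. If $P(v)$ is the law of the index chosen from $v+G$, then $P(0)$ is uniform and*
$$b\,DP(0)B=\mathrm{Id},\qquad\max_j|Be_j|^2\le(1+\eta)\frac{\log b}{2\pi^2}.$$

**Proof.** All limits are taken as $b\to\infty$ through powers of two.

*Step 1: a factorization.* This step uses the circulant factorization of the triangular matrix [13], also used in private counting [11]. Identify the indices with $\mathbb Z/b\mathbb Z$ and let $\zeta=e^{2\pi\sqrt{-1}/b}$. Write $w(i)=\sum_{k=1}^{b-1}\hat w_k\zeta^{ki}$, and give $H_b$ the norm $|w|^2=\sum_k|\hat w_k|^2$. The sawtooth
$$z(i)=\frac{b-1}{2b}-\frac{i\bmod b}{b}$$
satisfies $e_j=z(\cdot-j)-z$ and $\hat z_k=1/(b(1-\zeta^{-k}))$. Set
$$\lambda_k=|\hat z_k|=\frac1{2b\sin(\pi k/b)},\qquad\sigma^2=\sum_{k=1}^{b-1}\lambda_k=\frac{\log b}\pi+O(1).$$
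Let $u_0,v_0\in H_b$ have Fourier coefficients $\sqrt{\lambda_k}$ and $\hat z_k/\sqrt{\lambda_k}$, and let $u_i=u_0(\cdot-i)$ and $v_j=v_0(\cdot-j)$. Then
$$\langle v_j,u_i\rangle=z(i-j),\qquad|u_i|=|v_j|=\sigma.$$

*Step 2: an expected maximum.* Let $Z_i=\langle u_i,G\rangle$, with $G$ standard Gaussian in $H_b$. We show that
$$\mathbb E\max_iZ_i\ge(1-o(1))\,\sigma\sqrt{2\log b}.\tag{7}$$
The argument is the usual approximation of a logarithmically correlated field by a tree (see [5]).

If $1\le\ell=|i-j|\le b/2$, the bound $\lambda_k=\lambda_{b-k}\ge1/(2\pi k)$ gives
$$\mathbb E(Z_i-Z_j)^2\ge\frac2\pi\sum_{b/\ell\le k<b/2}\frac{1-\cos(2\pi k\ell/b)}k\ge\frac2\pi\log\ell-C_0,$$
with an absolute constant $C_0>0$. Here Abel summation bounds the sum of the cosine terms by $\ell/(b\sin(\pi\ell/b))\le1/2$.

Let $N=\lfloor\log b\rfloor$, and let $m$ be the largest integer with $(2N)^{m+1}\le b/2$. Then $m\log N\sim\log b$. Keep only the indices $\sum_{r=1}^md_r(2N)^r$ with digits $0\le d_r<N$. Two of them whose highest differing digit has rank $r$ are at distance at least $N^r$.

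Attach an independent centered normal variable of variance $\kappa^2=\pi^{-1}\log N-C_0/2$ to each prefix $(d_m,\dots,d_r)$. Let $\tilde Z_i$ be the sum over the $m$ prefixes of $i$. For two indices as above,
$$\mathbb E(\tilde Z_i-\tilde Z_j)^2=2r\kappa^2\le\mathbb E(Z_i-Z_j)^2.$$
By the Sudakov–Fernique inequality [1], a centered Gaussian vector with smaller increment variances has a smaller expected maximum. Choosing the digits greedily gives
$$\mathbb E\max\tilde Z_i\ge(1-o(1))\,m\kappa\sqrt{2\log N}=(1-o(1))\sqrt{2/\pi}\,\log b.$$
This proves (7).

*Step 3: the main rule.* On input $v+G\in H_b$, choose the index that maximizes $\langle u_i,v+G\rangle$. At $v=0$ this index is uniform, by shift invariance. Let $A_1$ be $b$ times the derivative of its law at $0$. By (1), $(A_1v)(i)=\langle v,a_i\rangle$, where $a_i$ is the mean of $G$ given that $i$ is chosen. The vectors $a_i$ are the shifts of $a_0$.

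Lemma 1 gives $|a_0|^2\le2\log b$, and symmetry gives $\langle a_0,u_0\rangle=\mathbb E\max Z_i$. Put $\theta=\sqrt{2\log b}/\sigma$, which tends to $\sqrt{2\pi}$. Expanding the square and using (7),
$$|a_0-\theta u_0|^2=o(\log b).$$
It follows that $A_1(v_j/\theta)=z(\cdot-j)+w(\cdot-j)$, where $w(i)=\langle v_0,a_i-\theta u_i\rangle/\theta$, and that
$$\sum_k\frac{|\hat w_k|^2}{\lambda_k}=\frac{|a_0-\theta u_0|^2}{\theta^2}=o(\log b),\qquad|v_j/\theta|^2=(1+o(1))\frac{\log b}{2\pi^2}.\tag{8}$$

*Step 4: the correcting rule.* The second rule descends the binary tree on $\{0,\dots,b-1\}$ using the signs of $b-1$ coordinates. It is uniform at $0$, and $b$ times the derivative of its law there is
$$A_2v=\sqrt{2/\pi}\sum_Iv_I(\mathbf 1_{I^+}-\mathbf 1_{I^-}).$$
Write $\bar\psi_I$ for the mean of $\psi$ on $I$. The Haar expansion shows that $A_2$ is a bijection onto $H_b$, with
$$|A_2^{-1}\psi|^2\le\sum_I(\bar\psi_{I^+}-\bar\psi_{I^-})^2.$$
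Since $z$ is affine on $\{0,\dots,b-1\}$, this gives $|A_2^{-1}z|^2\le\sum_I(|I|/2b)^2\le1/2$.

For general $\psi$, Jensen's inequality bounds the contribution of the intervals of length $2h$ by
$$\frac1h\sum_i(\psi(i+h)-\psi(i))^2=\frac bh\sum_k|\hat\psi_k|^2|\zeta^{kh}-1|^2.$$
Let $k^*=\min(k,b-k)$. Then $|\zeta^{kh}-1|\le\min(2,2\pi k^*h/b)$ and $1/\lambda_k\ge4k^*$. Summing over dyadic $h$ yields
$$|A_2^{-1}\psi|^2\le C\sum_kk^*|\hat\psi_k|^2\le C\sum_k|\hat\psi_k|^2/\lambda_k.$$
The last expression is invariant under shifts. By (8), the residual
$$\psi_j=e_j-A_1(v_j/\theta)=-z-w(\cdot-j)$$
satisfies $|A_2^{-1}\psi_j|^2=o(\log b)$, uniformly in $j$.

*Step 5: the mixture.* Use the main rule with probability $1-\tau$ and the correcting rule with probability $\tau$, on separate coordinates. Define
$$Be_j=\Big(\frac{v_j}{(1-\tau)\theta},\ \frac{A_2^{-1}\psi_j}\tau\Big).$$
Then $b\,DP(0)Be_j=e_j$ and
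$$|Be_j|^2\le\frac{1+o(1)}{(1-\tau)^2}\,\frac{\log b}{2\pi^2}+\frac{o(\log b)}{\tau^2}.$$
Choose $\tau$ small, and then $b$ large. □

**Proposition 4.** *For the density $e^{-|y|}/2$, we have $L_\mu(\varepsilon)^2\le(1+o(1))\pi^{-2}\log(1/\varepsilon)$ as $\varepsilon\to0$.*

**Proof.** Let $\delta=\sqrt\varepsilon<1$. Replace $|y|$ by $y^2/(2\delta)+\delta/2$ on $[-\delta,\delta]$ and renormalize. The replacement lowers the density and removes mass at most $\delta^2/2$, so the total variation error is at most $\varepsilon$. It suffices to represent the new law exactly. We keep the notation $\mu_x,s,\nu$ for it. Thus $|s|\le1$, and $\nu$ is uniform on $[-\delta,\delta]$ with mass $2$.

Fix $\eta>0$ and take $b,P,B$ from Lemma 2. The map $P$ is smooth by (1). Applying the inverse function theorem to $P\circ B$ gives a $C^1$ map $\Psi$, defined near the uniform probability vector, with $P(\Psi(q))=q$. Its derivative at the uniform vector is $bB$.

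Divide an interval $I$ into $b$ equal children $I_i$, and let $q_i(x)=\mu_x(I_i)/\mu_x(I)$. Since $e^{-|I|}\le bq_i\le e^{|I|}$, the block of coordinates $g_I(x)=\Psi(q(x))$ is defined when $I$ is short. Applied to this block plus Gaussian noise, the rule of Lemma 2 selects $I_i$ with probability exactly $q_i(x)$.

We have $q'=M_q(\bar s_{I_i})_i$, where $(M_q\psi)_i=q_i(\psi_i-\sum_lq_l\psi_l)$. The sequence $\bar s_{I_i}$ is nondecreasing, with total increase at most $\nu(I-x)$. Up to a constant, it is therefore a nonnegative combination of the $e_j$ with total weight at most $\nu(I-x)$. Moreover, $D\Psi(q)M_qe_j\to Be_j$ as $q$ tends to the uniform vector. Hence there is $h_0\in(0,1]$, depending only on $\eta$, such that
$$|g_I'(x)|^2\le(1+2\eta)\frac{\log b}{2\pi^2}\,\nu(I-x)^2\qquad\text{whenever }|I|\le h_0.\tag{9}$$

The decoder first uses two sign tests to choose among $(-\infty,-1)$, $[-1,2]$ and $(2,\infty)$. On the two tails, the conditional law does not depend on $x$ and is sampled directly. On $[-1,2]$, the decoder follows Algorithm 1 until the length is at most $h_0$, and then descends the $b$-ary tree. The output has law $\mu_x$.

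Inequality (5) also holds for unbounded intervals here, since $s$ is bounded. All the binary tests together therefore cost $O_\eta(1)$. A level of the $b$-ary tree with intervals of length $h$ has $\sum_I\nu(I-x)^2\le\min(4,2h/\delta)$. The sum over all levels is at most $4\log(1/\delta)/\log b+8$. By (9), the total cost is at most
$$(1+2\eta)\pi^{-2}\log(1/\varepsilon)+O_\eta(1).$$
Since $\eta$ is arbitrary, the claim follows. □

### 3.3 Noise with bounded support

**Assumption 2.** The density $p$ of $\mu$ is positive and Lipschitz on a compact interval $[y_-,y_+]$ and vanishes outside it.

**Proposition 5.** *Under Assumption 2, $L_\mu(\varepsilon)\le C\varepsilon^{-1}/\sqrt{\log(1/\varepsilon)}$ for small $\varepsilon>0$.*

**Proof.** Divide $[y_-,y_++1]$ into $N$ cells of length $h$ with midpoints $y_i$, where $N$ is large. Let $w=p$ on $[y_-,y_+]$, and let $w=p(y_\pm)(1+d/h)^{-2}$ at distance $d$ beyond $y_\pm$. Put $w_i(x)=w(y_i-x)$.

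The step function with values $w_i(x)$ is within $O(1/N)$ of $p(\cdot-x)$ in $L^1$, and so is its normalization. Also, $|(\log w)'|$ is bounded on the support and is at most $2/(h+d)$ outside it. Hence $\sum_i(w_i'/w_i)^2\le CN^2$.

Let $q_i=w_i/\sqrt N$ and $g_i=\Phi^{-1}(q_i)$, so that $g_i\le-c\sqrt{\log N}$. The inequality $\Phi(-u)\le\varphi(u)/u$ gives
$$\sum_i(g_i')^2\le\sum_i\frac{(w_i'/w_i)^2}{g_i^2}\le\frac{CN^2}{\log N}.$$

The decoder chooses uniformly among the cells with $g_i(x)+G_i>0$ and returns a uniform point of that cell. If there is no such cell, it returns $0$. Let $m=\sum_iq_i\ge c\sqrt N$, and note that $\sum_iq_i^2\le C$. Since $1-z\ge e^{-z}(1-z^2)$ on $[0,1]$, cell $i$ is chosen with probability
$$q_i\int_0^1\prod_{j\ne i}(1-uq_j)\,du\ge q_i\int_0^1e^{-um}(1-Cu^2)\,du\ge\big(1-O(1/N)\big)\frac{q_i}m.$$
The output law is thus within $O(1/N)$ of the normalized step function, and hence of $\mu_x$. Take $N=\lceil C/\varepsilon\rceil$ with $C$ large. □

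## 4 Optimality of the constructions

This section proves lower bounds for all encoders and decoders. Two lemmas prepare the theorems.

- Lemma 3 shows that a sharp peak of the density forces the encoder to bend at every design, in a direction common to many scales.
- Lemma 4 bounds the bending that a Lipschitz curve can accumulate over the scales.

### 4.1 Second differences of the encoder

Extend $g$ continuously by constants outside $[0,1]$, and write
$$\Delta_hg(x)=2g(x)-g(x+h)-g(x-h).$$

**Lemma 3.** *Let the density $p$ be even and nonincreasing on $[0,\infty)$. Let $(g,K)$ have error $\varepsilon$ and Lipschitz constant $L$, and let $\delta>0$ satisfy $2\delta p(\delta)>\varepsilon$. For every $x\in[0,1]$ there is $a\in\ell^2$ such that*
$$|a|^2\le2\log\frac1{2\delta p(\delta)-\varepsilon}$$
*and, for all $h$ with $\delta\le h\le\min(x,1-x)$,*
$$\langle a,\Delta_hg(x)\rangle\ge2\log\frac{2\delta p(\delta)-\varepsilon}{2\delta p(h-\delta)+\varepsilon}-L^2h^2.$$

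**Proof.** Apply Lemma 1 to $E=K^{-1}([x-\delta,x+\delta])$ at $v=g(x)$. Definition 1 gives
$$F(g(x))\ge2\delta p(\delta)-\varepsilon,\qquad F(g(x\pm h))\le2\delta p(h-\delta)+\varepsilon.$$
Add the two instances of (2) with $u=g(x\pm h)-g(x)$. □

**Lemma 4.** *Let $g:[0,1]\to\ell^2$ be $L$-Lipschitz, let $I_r$ be disjoint compact subintervals of $(0,\infty)$, and let $D_r(x)=\int_{I_r}\Delta_hg(x)\,dh/h^2$. Then*
$$\sum_r\int_{\mathbb R}|D_r(x)|^2\,dx\le\pi^2L^2.$$

**Proof.** We have $\Delta_hg=(\mathbf 1_{[0,h]}-\mathbf 1_{[-h,0]})*g'$. Thus $D_r$ is obtained from $g'$ by a Fourier multiplier of modulus
$$m_r(\omega)=\int_{I_r}\frac{2(1-\cos\omega h)}{|\omega|h^2}\,dh.$$
These functions are nonnegative, and $\sum_rm_r\le2\int_0^\infty(1-\cos u)u^{-2}\,du=\pi$. Hence $\sum_rm_r^2\le\pi^2$. Apply Plancherel's theorem to each coordinate and use $\int|g'|^2\le L^2$. □

### 4.2 The main theorems

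**Theorem 1.** *Under Assumption 1, $\mu$ has an exact Gaussian representation if and only if*
$$\int_0^1\frac{s(h)^2}h\,dh<\infty.$$

**Proof.** Sufficiency is Proposition 3. For necessity, take an exact representation with Lipschitz constant $L$. For large $r$, set $\delta_r=\exp(-2^{r+1})$ and $I_r=[4\delta_r,\delta_{r-1}]$. For $h\in I_r$, convexity gives
$$\log\frac{p(\delta_r)}{p(h-\delta_r)}\ge(h-2\delta_r)s(\delta_r)\ge\tfrac12hs(\delta_r).$$
Apply Lemma 3 with $\delta=\delta_r$ and $x\in[1/4,3/4]$. For large $r$, it gives $|a|^2\le2^{r+3}$. Integrating over $I_r$ against $dh/h^2$ yields
$$2^{(r+3)/2}|D_r(x)|\ge2^{r-1}s(\delta_r)-L^2\delta_{r-1}.$$
Lemma 4 now implies $\sum_r2^rs(\delta_r)^2<\infty$. The integral of $s(h)^2/h$ over $[\delta_{r+1},\delta_r]$ is at most $2^{r+1}s(\delta_r)^2$, which completes the proof. □

**Theorem 2.** *The Laplace density $e^{-|y|}/2$ has no exact Gaussian representation, and*
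$$L_\mu(\varepsilon)=\frac{1+o(1)}\pi\sqrt{\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.$$

**Proof.** The first claim follows from Theorem 1, and the upper bound is Proposition 4.

For the lower bound, take a representation with error $\varepsilon$ and Lipschitz constant $L$. Let $\delta=\sqrt\varepsilon$ and $\ell=\log(1/\delta)$. We may assume that $L^2\le\ell$, since otherwise the bound already holds. For $x\in[1/\ell,1-1/\ell]$, Lemma 3 gives a vector $a$ with $|a|^2\le2\ell+O(1)$ and
$$\langle a,\Delta_hg(x)\rangle\ge2\log\frac{e^{-\delta}-\delta}{e^{\delta-h}+\delta}-L^2h^2\ge2h-C\delta-L^2h^2\qquad(\delta\le h\le1/\ell).\tag{10}$$
Let $D(x)=\int_\delta^{1/\ell}\Delta_hg(x)\,dh/h^2$. Integrating (10) gives $\langle a,D(x)\rangle\ge2\ell-O(\log\ell)$. Therefore $|D(x)|^2\ge2\ell-O(\log\ell)$ on an interval of length $1-2/\ell$. By Lemma 4,
$$\pi^2L^2\ge\log(1/\varepsilon)-O(\log\log(1/\varepsilon)).\qquad\square$$

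**Theorem 3.** *Under Assumption 2, there are $c,C>0$ such that, for small $\varepsilon>0$,*
$$\frac c{\varepsilon\sqrt{\log(1/\varepsilon)}}\le L_\mu(\varepsilon)\le\frac C{\varepsilon\sqrt{\log(1/\varepsilon)}}.$$

**Proof.** The upper bound is Proposition 5. Let $h=4\varepsilon/\min_{[y_-,y_+]}p$ and $A=[y_-,y_-+h]$. Then $\mu_0(A)\ge4\varepsilon$ and $\mu_h(A)=0$. For any representation with error $\varepsilon$, the set $E=K^{-1}(A)$ has $F(g(0))\ge3\varepsilon$ and $F(g(h))\le\varepsilon$. Inequality (3) gives
$$\log3\le Lh\sqrt{2\log(1/\varepsilon)}+\tfrac12(Lh)^2,$$
so $Lh\ge c/\sqrt{\log(1/\varepsilon)}$. □

**Remark 1.** The lower bounds test only intervals $A$ of vanishing probability, and $\mathrm{CVaR}_\alpha(\mathbf 1_A(Y))=\min(1,\mathbb P(Y\in A)/\alpha)$. Fix $\alpha$, and redefine the error as $\alpha$ times the largest discrepancy in $\mathrm{CVaR}_\alpha$ over all designs and all blackboxes with values in $[0,1]$. This identity and Proposition 1 show that the three theorems remain true.

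**Remark 2.** No argument with two designs can prove Theorem 2. For Laplace noise, $|\partial_x\mu_x(A)|\le\min(\mu_x(A),1-\mu_x(A))$. By (4), $\Phi^{-1}(\mu_x(A))$ is $\sqrt{\pi/2}$-Lipschitz for every nontrivial event $A$. This is the testing criterion [3, 9] for representing each pair $\mu_x,\mu_{x'}$ by Gaussian means at distance $\sqrt{\pi/2}\,|x-x'|$.

Nonlinearity is also needed to attain the bound. An affine encoder has $\Delta_hg(x)=0$ in (10), and taking $h$ to be a large constant multiple of $\delta$ gives $L\ge c\,\varepsilon^{-1/4}$.

## 5 Application to usual distributions

**Corollary 1.** *For $\beta>0$, the density proportional to $e^{-|y|^\beta}$ has an exact Gaussian representation if and only if $1<\beta\le2$.*

**Proof.** Theorem 1 covers $1\le\beta\le2$. For the other values, suppose that an exact representation exists, and apply (3) to $E=K^{-1}(A)$.

If $\beta<1$, take $A=[0,\delta]$ and the designs $0$ and $3\delta$. The left side is at least $(2^\beta-1)\delta^\beta$, while the right side is $O(\delta\sqrt{\log(1/\delta)})$. This is impossible as $\delta\to0$.

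If $\beta>2$, take $A=[y,\infty)$ and the designs $1$ and $0$. The left side is at least $y^{\beta-1}$, while the right side is $O(y^{\beta/2})$. This is impossible as $y\to\infty$. □

The logistic law has $s(y)=\tanh(y/2)$, so Theorem 1 gives it an exact representation. Its characteristic function decays only exponentially, so it has no Gaussian convolution factor.

Continuous differentiability of the density is not sufficient. If Assumption 1 holds and $s(h)=(\log(1/h))^{-\kappa}$ for small $h>0$, with $\kappa>0$, an exact representation exists precisely when $\kappa>1/2$.

Finally, every design noise in the benchmark of [2] has a marginal whose support has a finite infimum $y_-$. For this marginal, $A=(-\infty,y_-+1/2)$ satisfies $\mu_0(A)>0=\mu_1(A)$, which (2) forbids in an exact representation. By Proposition 2, none of these noises has one.

## 6 Concluding remarks

With nonlinear encoders, the Gaussian gradient formula behind ROSA extends exactly to laws with no Gaussian factor, but it does not extend to every law. Under Assumption 1, the boundary is the convergence of a single integral. For the Laplace law and for the laws of Assumption 2, Theorems 2 and 3 give the variance that an approximate extension must accept.

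The lower bounds concern reductions to Gaussian smoothing and do not restrict other gradient estimators. For Laplace noise, for instance, the likelihood ratio estimator has a bounded weight. The upper bounds are existence results, and the decoders of Propositions 3 and 4 read infinitely many coordinates.

Two questions remain open. One is to characterize exact representability without Assumption 1. The other is to find the sharp dependence on the dimension of approximate representations of product laws.

## References

[1] Adler, R.J., Taylor, J.E.: Random Fields and Geometry. Springer (2007)

[2] Audet, C., Bigeon, J., Couderc, R., Kokkolaras, M.: Risk-adverse optimization by Conditional Value-at-Risk and stochastic approximation. Les Cahiers du GERAD G-2022-04 (2022)

[3] Blackwell, D.: Equivalent comparisons of experiments. Annals of Mathematical Statistics 24 (1953)

[4] Boll, C.H.: Comparison of experiments in the infinite case. Ph.D. thesis, Stanford University (1955)

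[5] Bolthausen, E., Deuschel, J.-D., Giacomin, G.: Entropic repulsion and the maximum of the two-dimensional harmonic crystal. Annals of Probability 29 (2001)

[6] Brennan, M., Bresler, G., Huleihel, W.: Reducibility and computational lower bounds for problems with planted sparse structure. In: Conference on Learning Theory (2018)

[7] Carter, A.V.: Deficiency distance between multinomial and multivariate normal experiments. Annals of Statistics 30 (2002)

[8] Cohen, J., Rosenfeld, E., Kolter, J.Z.: Certified adversarial robustness via randomized smoothing. In: International Conference on Machine Learning (2019)

[9] Dong, J., Roth, A., Su, W.J.: Gaussian differential privacy. Journal of the Royal Statistical Society, Series B 84 (2022)

[10] Ferguson, T.S.: Prior distributions on spaces of probability measures. Annals of Statistics 2 (1974)

[11] Henzinger, M., Upadhyay, J.: Improved differentially private continual observation using group algebra. In: ACM-SIAM Symposium on Discrete Algorithms (2025)

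[12] Lou, M., Bresler, G., Pananjady, A.: Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. Preprint (2025)

[13] Mathias, R.: The Hadamard operator norm of a circulant and applications. SIAM Journal on Matrix Analysis and Applications 14 (1993)

[14] Rockafellar, R.T., Uryasev, S.: Optimization of conditional value-at-risk. Journal of Risk 2 (2000)

[15] Rosenblatt, M.: Remarks on a multivariate transformation. Annals of Mathematical Statistics 23 (1952)

[16] Talagrand, M.: How much are increasing sets positively correlated? Combinatorica 16 (1996)

[17] Torgersen, E.N.: Comparison of translation experiments. Annals of Mathematical Statistics 43 (1972)
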